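\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Asp}{\mathsf{A}}
\newcommand{\Hsp}{\mathsf{H}}
\newcommand{\Zsp}{\hat{\mathsf{Z}}}

\title{Approximate information state bounds for partially observed systems
by a change of reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the approximate information state (AIS) theorem of
Subramanian, Sinha, Seraj, and Mahajan, which bounds the loss from planning
with a compressed history. The proof rests on one observation: the solution of
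the approximate dynamic program is the \emph{exact} solution of the original
system for a slightly different reward. A change of reward moves every value
function by at most the sum of the per-step changes, so all four inequalities
of the theorem follow together, with the original hypotheses and constants.
The same substitution proves the infinite-horizon version, where it avoids a
continuity claim in the original proof that we show can fail. The substitution
is a classical device of inverse optimal control. Our contribution is to show
that it suffices for this theorem.
\end{abstract}

\section{Introduction}

An agent that observes a system only partially may need its entire history to
act optimally. When the model is known, the history can be replaced by the
belief state \citep{Astrom1965,Smallwood1973}. When the model is unknown or
large, agents use cheaper summaries, such as a window of recent observations
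or the state of a recurrent network, and one would like to know how much
reward this costs.

\citet{Subramanian2022} answer this question with the notion of an approximate
information state (AIS), a summary that approximately predicts the reward and
its own next value. Their main theorem says that the dynamic program built on
an AIS computes the optimal values up to an explicit error $\alpha$, and that
its greedy policy loses at most $2\alpha$. The framework has since been used
for worst-case control \citep{Dave2023}, agent-state policies
\citep{Sinha2024}, and certainty equivalence \citep{Bozkurt2026}.

The original proof follows the model error through the dynamic program twice,
once for the optimal values and once for the values of the greedy policy. A
second route is to treat the history as a state and adapt the Bellman residual
bounds for Markov decision processes (MDPs)
\citep{MacQueen1966,Williams1993,Xie2020}. Those bounds also rest on one
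estimate for the optimum and another for the greedy policy.

We ask instead which problem the approximate dynamic program solves exactly.
The answer is the original problem with a nearby reward, so only the effect of
a change of reward has to be bounded. The paper proceeds as follows.
\begin{enumerate}
  \item In Sec.~\ref{sec:prelim}, we describe the model and record how its
    value functions respond to a change of reward.
  \item In Sec.~\ref{sec:ais}, we prove the main theorem of
    \citet[Theorem~9]{Subramanian2022}. The whole argument consists of
    Lemma~\ref{lem:reward} and the proof of Theorem~\ref{thm:ais}, and it
    uses no outside result.
  \item In Sec.~\ref{sec:infinite}, we prove its discounted version
    \citep[Theorem~27]{Subramanian2022} by the same substitution.
\end{enumerate}
The appendices compare the argument with earlier proofs.

\section{Preliminaries: Value functions and their dependence on the reward}
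\label{sec:prelim}

\subsection{Input-output model}

We use the model of \citet{Subramanian2022}. At time $t$, the agent picks an
action $A_t\in\Asp$. The system then produces an observation $Y_t$ and a
reward $R_t$, both functions of the actions and of the independent
disturbances up to time $t$. Actions, observations, and disturbances take
finitely many values. The history is $H_t=(Y_{1:t-1},A_{1:t-1})$, and $\Hsp_t$
is the set of its possible realizations. A policy $\pi$ draws $A_t$ from a
distribution $\pi_t(\cdot\mid H_t)$.

The system enters the analysis only through the conditional expectations
\[
  r_t(h,a)\coloneqq \E[R_t\mid H_t=h,A_t=a],
  \qquad
  (P_tf)(h,a)\coloneqq \E[f(H_{t+1})\mid H_t=h,A_t=a],
\]
neither of which depends on the policy.

\subsection{Dynamic programs for an arbitrary reward}

Fix a horizon $T$. A \emph{reward} is any sequence $u=(u_t)$ of functions
$u_t\colon\Hsp_t\times\Asp\to\R$. Its optimal value functions, and its value
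functions under a policy $\pi$, are defined by
$V_{T+1}[u]=V^\pi_{T+1}[u]=0$ and
\begin{align}
  Q_t[u]&=u_t+P_tV_{t+1}[u], &
  V_t[u](h)&=\max_{a\in\Asp}Q_t[u](h,a),
  \label{eq:opt}\\
  Q^\pi_t[u]&=u_t+P_tV^\pi_{t+1}[u], &
  V^\pi_t[u](h)&=\sum_{a\in\Asp}\pi_t(a\mid h)\,Q^\pi_t[u](h,a).
  \label{eq:eval}
\end{align}
For the true reward $u=r$ we drop the brackets. The resulting $Q_t$, $V_t$,
$Q^\pi_t$, $V^\pi_t$ are those of \citet{Subramanian2022}. Inequalities
between functions are meant pointwise.

\begin{lemma}\label{lem:reward}
  If $|u_s-u'_s|\le\eta_s$ for constants $\eta_t,\dots,\eta_T$, then replacing
  $u$ by $u'$ changes each of $Q_t[u]$, $V_t[u]$, $Q^\pi_t[u]$, $V^\pi_t[u]$
  by at most $\eta_t+\dots+\eta_T$.
\end{lemma}
\begin{proof}
  If every number in a list moves by at most $c$, then so do the maximum and
  any weighted average of the list. Hence, going backward from $T+1$, step $s$
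  of \eqref{eq:opt} or \eqref{eq:eval} can enlarge the change only when it
  adds $u_s$, and then by at most $\eta_s$.
\end{proof}

\section{Approximate planning as exact planning with a different reward}
\label{sec:ais}

\subsection{Integral probability metrics}

A class $\F$ of measurable functions defines an integral probability metric
and a Minkowski functional,
\[
  d_\F(\mu,\nu)\coloneqq\sup_{f\in\F}\Bigl|\int f\,d\mu-\int f\,d\nu\Bigr|,
  \qquad
  \rho_\F(f)\coloneqq\inf\{c>0: f/c\in\F\},
\]
with $\inf\emptyset=\infty$. Testing with $f/c\in\F$ and taking the infimum
over $c$ shows that, for $\delta>0$,
\begin{equation}\label{eq:ipm}
  d_\F(\mu,\nu)\le\delta
  \quad\Longrightarrow\quad
  \Bigl|\int f\,d\mu-\int f\,d\nu\Bigr|\le\rho_\F(f)\,\delta .
\end{equation}
We use no other property of $\rho_\F$. It may therefore be replaced by any
functional that satisfies \eqref{eq:ipm}, such as $\frac12(\sup f-\inf f)$
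when $\F=\{f:\|f\|_\infty\le1\}$.

\subsection{Approximate information state and the approximation bounds}

\begin{definition}[\citealp{Subramanian2022}]\label{def:ais}
  Let $\varepsilon_t,\delta_t>0$. An \emph{AIS generator} consists of maps
  $\hat\sigma_t\colon\Hsp_t\to\Zsp_t$ into Banach spaces, functions
  $\hat r_t\colon\Zsp_t\times\Asp\to\R$, and stochastic kernels $\hat P_t$
  from $\Zsp_t\times\Asp$ to $\Zsp_{t+1}$, such that two conditions hold for
  all $t$, $h\in\Hsp_t$, and $a\in\Asp$.
  \begin{description}
    \item[(AP1) Reward prediction.]
      $|r_t(h,a)-\hat r_t(\hat\sigma_t(h),a)|\le\varepsilon_t$.
    \item[(AP2) Self-prediction.]
      $d_\F(\mu_t,\nu_t)\le\delta_t$, where $\mu_t$ is the law of
      $\hat\sigma_{t+1}(H_{t+1})$ given $H_t=h$ and $A_t=a$, and
      $\nu_t=\hat P_t(\cdot\mid\hat\sigma_t(h),a)$.
  \end{description}
\end{definition}

The approximate dynamic program starts from $\hat V_{T+1}=0$ and sets
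\begin{equation}\label{eq:aisdp}
  \hat Q_t(z,a)=\hat r_t(z,a)+\int\hat V_{t+1}(z')\,\hat P_t(dz'\mid z,a),
  \qquad
  \hat V_t(z)=\max_{a\in\Asp}\hat Q_t(z,a).
\end{equation}
As in the original statement, these integrals are understood to exist. At
$t=T$ they vanish, and (AP2) is not needed there.

\begin{theorem}[{\citealp[Theorem~9]{Subramanian2022}}]\label{thm:ais}
  Given an AIS generator, let
  $\eta_t=\varepsilon_t+\rho_\F(\hat V_{t+1})\delta_t$ for $t<T$, let
  $\eta_T=\varepsilon_T$, and let $\alpha_t=\eta_t+\dots+\eta_T$. The
  following bounds hold for all $t$, $h\in\Hsp_t$, and $a\in\Asp$.
  \begin{enumerate}
    \item \textbf{\textup{Error in the values:}}
      \[
        |Q_t(h,a)-\hat Q_t(\hat\sigma_t(h),a)|\le\alpha_t,
        \qquad
        |V_t(h)-\hat V_t(\hat\sigma_t(h))|\le\alpha_t .
      \]
    \item \textbf{\textup{Loss of the policy:}} If each
      $\hat\pi_s(\cdot\mid z)$ is supported on the maximizers of
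      $\hat Q_s(z,\cdot)$, and $\pi_s=\hat\pi_s\circ\hat\sigma_s$, then
      \[
        |Q_t(h,a)-Q^\pi_t(h,a)|\le2\alpha_t,
        \qquad
        |V_t(h)-V^\pi_t(h)|\le2\alpha_t .
      \]
  \end{enumerate}
\end{theorem}

\begin{proof}
  Write $q_t(h,a)=\hat Q_t(\hat\sigma_t(h),a)$ and
  $v_t(h)=\hat V_t(\hat\sigma_t(h))$, with $v_{T+1}=0$, and define a new
  reward by
  \begin{equation}\label{eq:new}
    \tilde r_t\coloneqq q_t-P_tv_{t+1}.
  \end{equation}
  Then $q_t=\tilde r_t+P_tv_{t+1}$. Also, $v_t(h)$ is the maximum of
  $q_t(h,\cdot)$, and it is the $\pi_t(\cdot\mid h)$-average as well, because
  $\pi$ plays only maximizers. So $(q,v)$ obeys both \eqref{eq:opt} and
  \eqref{eq:eval} with $u=\tilde r$, that is,
  \begin{equation}\label{eq:exact}
    q_t=Q_t[\tilde r]=Q^\pi_t[\tilde r],
    \qquad
    v_t=V_t[\tilde r]=V^\pi_t[\tilde r].
  \end{equation}
  The new reward is close to the true one:
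  \begin{equation}\label{eq:close}
    |r_t(h,a)-\tilde r_t(h,a)|
    \stackrel{(a)}{=}
    \Bigl|r_t(h,a)-\hat r_t(\hat\sigma_t(h),a)
      +\int\hat V_{t+1}\,d(\mu_t-\nu_t)\Bigr|
    \stackrel{(b)}{\le}\eta_t ,
  \end{equation}
  where $(a)$ substitutes \eqref{eq:aisdp} into \eqref{eq:new}, and $(b)$ uses
  (AP1), (AP2), and \eqref{eq:ipm}. By \eqref{eq:exact} and
  Lemma~\ref{lem:reward}, both $Q_t$ and $Q^\pi_t$ are within $\alpha_t$ of
  $q_t$, and both $V_t$ and $V^\pi_t$ are within $\alpha_t$ of $v_t$. This
  gives all four inequalities.
\end{proof}

\begin{remark}
  Both bounds on $V_t$ are attained. Let $0\in\F$, $\Asp=\{-1,1\}$, and
  $R_t=\varepsilon_tA_t$, and take $\Zsp_t=\{0\}$ with $\hat r_t=0$. Then
  $\hat Q_t=0$, so the policy $\pi$ that always plays $-1$ is greedy, while
  $V_t=\alpha_t$ and $V^\pi_t=-\alpha_t$.
\end{remark}

\subsection{Policy evaluation, action compression, and stochastic AIS}

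\citet[Secs.~3.4--3.6]{Subramanian2022} state three variants of the theorem,
each with its own induction. Two of them need only a different choice of
$(q,v)$ in the proof above. The third does not hold as stated.
\begin{enumerate}
  \item \textsc{Policy evaluation:} For an arbitrary policy $\hat\pi$, replace
    the maximum in \eqref{eq:aisdp} by the $\hat\pi_t$-average, and form $q$,
    $v$, and $\alpha_t$ from the resulting functions. Then $(q,v)$ obeys
    \eqref{eq:eval} with $u=\tilde r$ and $\pi_t=\hat\pi_t\circ\hat\sigma_t$.
    Hence $Q^\pi_t$ and $V^\pi_t$ are within $\alpha_t$ of $q_t$ and $v_t$.

  \item \textsc{Action compression:} Let $\psi$ map $\Asp$ onto a subset
    $\hat\Asp$ and fix each point of that subset. Suppose that (AP1) and (AP2)
    hold with $\psi(a)$ as the argument of $\hat r_t$ and $\hat P_t$, and that
    \eqref{eq:aisdp} is solved over $\hat\Asp$. The proof applies unchanged to
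    $q_t(h,a)=\hat Q_t(\hat\sigma_t(h),\psi(a))$.

  \item \textsc{Stochastic AIS:} Here the compression $\hat Z_t$ is random,
    and (AP1), (AP2), $q_t$, and $v_t$ are averaged over it. Now $v_t$ need
    not be the maximum of $q_t$, and the bound $|V_t-v_t|\le\alpha_t$ can
    fail. Take $T=1$, $R_1=0$, $\Asp=\{-1,1\}$, $\hat Z_1$ uniform on
    $\{-1,1\}$, and $\hat r_1(z,a)=za$. The averaged (AP1) holds for every
    $\varepsilon_1>0$, yet $V_1=0$ and $v_1=1$.
\end{enumerate}

\subsection{Discussion and related work}

The proof is a backward error analysis in the sense of \citet{Wilkinson1963}:
an approximate solution is shown to solve a nearby problem exactly. It matters
that $\tilde r_t$ may depend on the whole history, since this lets the reward
absorb the error in the dynamics. The estimate \eqref{eq:close} is the one-step
estimate of \citet{Subramanian2022}, and the use of \eqref{eq:ipm} to compare
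dynamic programs goes back to \citet{Muller1997}. Lemma~\ref{lem:reward} is
standard.

Choosing a reward so that a given policy or value function becomes optimal is
the idea of inverse optimal control \citep{Kalman1964}. The
reward~\eqref{eq:new} is the advantage $q_t-v_t$ plus a potential-based shaping
term \citep{Ng1999}. The closest uses of this device that we know are the
following. \citet{Gros2020} go in the opposite direction, and modify the cost
of a wrong model so that it reproduces the true optimal values.
\citet{Zanette2021} and \citet{Cheng2022} regard a critic in offline
reinforcement learning as the exact value of a policy under a perturbed reward.
\citet{Metelli2021} bound how far the rewards that make a policy optimal can
move when the transition model is misestimated. \citet{Ouerdane2026} prescribe
a value function on an information state in order to build benchmarks with
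known optima. We have not seen the device used to prove the AIS theorem.

\section{Infinite-horizon discounted setting}\label{sec:infinite}

\subsection{Value functions and exact dynamic programming}

Let $\gamma\in(0,1)$ and let the rewards $R_t$ be uniformly bounded. For a
uniformly bounded reward $u$, define
\[
  V^\pi_t[u](h)=\E^\pi\Bigl[\sum_{s\ge t}\gamma^{s-t}u_s(H_s,A_s)
    \Bigm| H_t=h\Bigr],
  \qquad
  V_t[u](h)=\sup_\pi V^\pi_t[u](h),
\]
together with $Q^\pi_t[u]=u_t+\gamma P_tV^\pi_{t+1}[u]$ and
$Q_t[u]=u_t+\gamma P_tV_{t+1}[u]$. By the tower property, $u=r$ gives the value
functions of \citet[Sec.~4]{Subramanian2022}.

The counterpart of Lemma~\ref{lem:reward} is immediate. If
$|u_s-u'_s|\le\eta$ for all $s$, the two discounted sums differ by at most
$\eta/(1-\gamma)$ on every trajectory. Since
$\eta+\gamma\eta/(1-\gamma)=\eta/(1-\gamma)$, we get
\begin{equation}\label{eq:reward-inf}
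  |X_t[u]-X_t[u']|\le\frac{\eta}{1-\gamma}
  \qquad\text{for each } X\in\{Q,V,Q^\pi,V^\pi\}.
\end{equation}

The values are no longer defined by a recursion, so we also need the textbook
fact that a bounded solution of Bellman's equation is the optimal value
\citep{Blackwell1965}. We include its proof.

\begin{proposition}\label{prop:bellman}
  Let $u$ and $v$ be uniformly bounded, let $q_t=u_t+\gamma P_tv_{t+1}$, and
  suppose that $v_t(h)=\max_aq_t(h,a)$ for all $t$ and $h$. If $\pi$ plays
  only maximizers of $q$, then $q_t=Q_t[u]=Q^\pi_t[u]$ and
  $v_t=V_t[u]=V^\pi_t[u]$.
\end{proposition}
\begin{proof}
  For any policy $\beta$, the difference $e_t=V^\beta_t[u]-v_t$ is uniformly
  bounded, and conditioning on the first step gives
  \[
    e_t(h)=\sum_{a}\beta_t(a\mid h)
      \bigl[q_t(h,a)-v_t(h)+\gamma(P_te_{t+1})(h,a)\bigr].
  \]
  Take suprema over $t$ and $h$. As $q\le v$, we get $\sup e\le\gamma\sup e$,
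  so $e\le0$. For $\beta=\pi$ the terms $q-v$ vanish, so
  $\sup|e|\le\gamma\sup|e|$ and $e=0$. This proves the claim for $v$, and the
  claim for $q$ follows from the definitions.
\end{proof}

\subsection{Time-homogeneous AIS and the approximation bounds}

An AIS generator is \emph{time-homogeneous} if $\Zsp_t$, $\hat r_t$,
$\hat P_t$, $\varepsilon_t$, and $\delta_t$ do not depend on $t$.

\begin{theorem}[{\citealp[Theorem~27]{Subramanian2022}}]\label{thm:inf}
  Given a time-homogeneous AIS generator, let $\hat V^*$ be the bounded
  solution of
  \[
    \hat Q^*(z,a)=\hat r(z,a)+\gamma\int\hat V^*(z')\,\hat P(dz'\mid z,a),
    \qquad
    \hat V^*(z)=\max_{a\in\Asp}\hat Q^*(z,a).
  \]
  Both parts of Theorem~\ref{thm:ais} hold with $\hat Q_t$, $\hat V_t$, and
  $\alpha_t$ replaced by $\hat Q^*$, $\hat V^*$, and
  \[
    \alpha=\frac{\varepsilon+\gamma\rho_\F(\hat V^*)\delta}{1-\gamma}.
  \]
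\end{theorem}
\begin{proof}
  We may assume $\alpha<\infty$. Put $q_t(h,a)=\hat Q^*(\hat\sigma_t(h),a)$,
  $v_t(h)=\hat V^*(\hat\sigma_t(h))$, and $\tilde r_t=q_t-\gamma P_tv_{t+1}$.
  The computation \eqref{eq:close}, with a factor $\gamma$ on the integral,
  gives $|r_t-\tilde r_t|\le(1-\gamma)\alpha$. In particular $\tilde r$ is
  uniformly bounded, so Proposition~\ref{prop:bellman} gives
  \eqref{eq:exact}. By \eqref{eq:reward-inf}, $Q_t$ and $Q^\pi_t$ are within
  $\alpha$ of $q_t$, and $V_t$ and $V^\pi_t$ are within $\alpha$ of $v_t$.
\end{proof}

\section{Conclusion}

A policy computed from an AIS is exactly optimal, among all history-dependent
policies and under the true dynamics, for a reward that differs from the true
one by at most the one-step error of the AIS. The value and policy bounds, for
finite and infinite horizons, measure the effect of changing that reward back.

\begin{thebibliography}{99}
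\small

\bibitem[{\AA}str{\"o}m(1965)]{Astrom1965}
K.~J. {\AA}str{\"o}m.
Optimal control of Markov processes with incomplete state information.
\emph{J. Math. Anal. Appl.}, 10:174--205, 1965.

\bibitem[Blackwell(1965)]{Blackwell1965}
D.~Blackwell.
Discounted dynamic programming.
\emph{Ann. Math. Statist.}, 36:226--235, 1965.

\bibitem[Bozkurt et~al.(2024)]{Bozkurt2024}
B.~Bozkurt, A.~Mahajan, A.~Nayyar, and Y.~Ouyang.
Model approximation in MDPs with unbounded per-step cost.
arXiv:2402.08813, 2024.

\bibitem[Bozkurt et~al.(2026)]{Bozkurt2026}
B.~Bozkurt, A.~Mahajan, A.~Nayyar, and Y.~Ouyang.
Sub-optimality bounds for certainty equivalent policies in partially observed
systems. arXiv:2602.02814, 2026.

\bibitem[Cheng et~al.(2022)]{Cheng2022}
C.-A. Cheng, T.~Xie, N.~Jiang, and A.~Agarwal.
Adversarially trained actor critic for offline reinforcement learning.
In \emph{ICML}, 2022.

\bibitem[Dave et~al.(2023)]{Dave2023}
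A.~Dave, N.~Venkatesh, and A.~A. Malikopoulos.
Approximate information states for worst-case control and learning in
uncertain systems. arXiv:2301.05089, 2023.

\bibitem[Gros and Zanon(2020)]{Gros2020}
S.~Gros and M.~Zanon.
Data-driven economic NMPC using reinforcement learning.
\emph{IEEE Trans. Automat. Control}, 65(2), 2020. arXiv:1904.04152.

\bibitem[Kalman(1964)]{Kalman1964}
R.~E. Kalman.
When is a linear control system optimal?
\emph{J. Basic Eng.}, 86:51--60, 1964.

\bibitem[MacQueen(1966)]{MacQueen1966}
J.~MacQueen.
A modified dynamic programming method for Markovian decision problems.
\emph{J. Math. Anal. Appl.}, 14:38--43, 1966.

\bibitem[Metelli et~al.(2021)]{Metelli2021}
A.~M. Metelli, G.~Ramponi, A.~Concetti, and M.~Restelli.
Provably efficient learning of transferable rewards.
In \emph{ICML}, 2021.

\bibitem[M{\"u}ller(1997)]{Muller1997}
A.~M{\"u}ller.
How does the value function of a Markov decision process depend on the
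transition probabilities?
\emph{Math. Oper. Res.}, 22:872--885, 1997.

\bibitem[Ng et~al.(1999)]{Ng1999}
A.~Y. Ng, D.~Harada, and S.~Russell.
Policy invariance under reward transformations: Theory and application to
reward shaping. In \emph{ICML}, 1999.

\bibitem[Ouerdane et~al.(2026)]{Ouerdane2026}
G.~Ouerdane, S.~Ibrahim, S.~Streif, and P.~Osinenko.
Ground-truth-first benchmarking of reinforcement learning via converse
optimality: From smooth, fully observed systems to non-smooth or partially
observed tasks. arXiv:2610.30954, 2026.

\bibitem[Sinha and Mahajan(2024)]{Sinha2024}
A.~Sinha and A.~Mahajan.
Agent-state based policies in POMDPs: Beyond belief-state MDPs.
arXiv:2409.15703, 2024.

\bibitem[Smallwood and Sondik(1973)]{Smallwood1973}
R.~D. Smallwood and E.~J. Sondik.
The optimal control of partially observable Markov processes over a finite
horizon. \emph{Oper. Res.}, 21:1071--1088, 1973.

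\bibitem[Subramanian et~al.(2022)]{Subramanian2022}
J.~Subramanian, A.~Sinha, R.~Seraj, and A.~Mahajan.
Approximate information state for approximate planning and reinforcement
learning in partially observed systems.
\emph{J. Mach. Learn. Res.}, 23(12):1--83, 2022. arXiv:2010.08843.

\bibitem[Wilkinson(1963)]{Wilkinson1963}
J.~H. Wilkinson.
\emph{Rounding Errors in Algebraic Processes}. Prentice-Hall, 1963.

\bibitem[Williams and Baird(1993)]{Williams1993}
R.~J. Williams and L.~C. Baird.
Tight performance bounds on greedy policies based on imperfect value
functions. Technical Report NU-CCS-93-14, Northeastern University, 1993.

\bibitem[Xie and Jiang(2020)]{Xie2020}
T.~Xie and N.~Jiang.
$Q^*$ approximation schemes for batch reinforcement learning: A theoretical
comparison. In \emph{UAI}, 2020. arXiv:2003.03924.

\bibitem[Zanette et~al.(2021)]{Zanette2021}
A.~Zanette, M.~J. Wainwright, and E.~Brunskill.
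Provable benefits of actor-critic methods for offline reinforcement learning.
In \emph{NeurIPS}, 2021. arXiv:2108.08812.

\end{thebibliography}

\appendix

\section{Comparison with the proofs of \citet{Subramanian2022}}

For a finite horizon, the original proof has four stages:
\begin{enumerate}
  \item an induction, with a three-term error decomposition, that compares $Q$
    with $\hat Q$;
  \item a further recursion that defines the values $\hat Q^{\hat\pi}$ of
    $\hat\pi$ in the approximate model, which are then identified with
    $\hat Q$;
  \item a second induction, with another three-term decomposition, that
    compares $Q^\pi$ with $\hat Q^{\hat\pi}$;
  \item a triangle inequality.
\end{enumerate}
Our proof keeps the last stage. It has no further recursion, and it uses the
AIS hypotheses once, in \eqref{eq:close}, outside any induction. The only
inductive estimate left is Lemma~\ref{lem:reward}, in which both problems have
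the same states and the same dynamics.

For an infinite horizon, the original proof bounds the true values by truncated
ones, applies the finite-horizon theorem to the value iterates $\hat V^{(n)}$
started from zero, and passes to the limit. The last step uses
$\rho_\F(\hat V^{(n)})\to\rho_\F(\hat V^*)$, which can fail when $\rho_\F$ is
the Lipschitz seminorm. Take one action, $\Zsp=\R$, and $L=2/\gamma$. Let
$\hat P$ send $z$ to $Lz$, and let $\hat r(z)=\sin z-\gamma\sin(Lz)$. With
$\hat\sigma_t\equiv0$, this is an AIS generator for a system with zero rewards,
for all $\varepsilon,\delta>0$. Here
\[
  \hat V^*(z)=\sin z,
  \qquad
  \hat V^{(n)}(z)=\sin z-\gamma^n\sin(L^nz).
\]
Thus $\rho_\F(\hat V^*)=1$, while the derivative at $0$ shows that
$\rho_\F(\hat V^{(n)})\ge2^n-1$. The theorem itself is unaffected: the proof of
Theorem~\ref{thm:inf} evaluates $\rho_\F$ only at $\hat V^*$.

\section{Comparison with Bellman residual arguments for MDPs}

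The difference $r-\tilde r$ is the Bellman residual of $q$ in the MDP whose
states are histories. Given \eqref{eq:close}, one could therefore finish by
adapting any of the following arguments, none of which is stated for an AIS.
\begin{enumerate}
  \item \textsc{Monotone bounds:} In the manner of \citet{MacQueen1966}, one
    carries the residual through the optimality recursion to get
    $V\le v+\alpha$, carries it through the evaluation recursion to get
    $V^\pi\ge v-\alpha$, and joins the two by $V^\pi\le V$.
  \item \textsc{Contraction:} \citet[Lemmas~2, 3, and~5]{Bozkurt2024}, who also
    allow unbounded costs, prove a policy error bound and a value error bound,
    and then dominate the mismatch terms of the two by a common one.
  \item \textsc{Telescoping:} \citet[Lemma~1 and Theorem~2]{Xie2020} prove an
    identity for occupancy measures, apply it to a comparator policy and to the
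    greedy policy, and convert the two policy residuals into optimality
    residuals.
\end{enumerate}
In each case the residual is accounted for on the side of the optimum and again
on the side of the policy. Identity~\eqref{eq:exact} removes this split, since
under $\tilde r$ the two sides coincide. As a result, the proof of
Theorem~\ref{thm:ais} needs no comparator policy, occupancy measure, or
contraction, and not even the inequality $V^\pi\le V$. The saving over these
arguments is smaller than the saving over the original proof. In the discounted
case a contraction step remains, in Proposition~\ref{prop:bellman}, but it
belongs to the exact theory and involves no approximation error.

\end{document}
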